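\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\hr}{\hat{\mathbf{r}}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fmax}{f_{i,\max}}

\begin{document}
\title{A Short Proof of the Convergence Bound for Over-the-Air Federated Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated distillation (FD), wireless devices train their models against averaged soft predictions, called knowledge, which are aggregated over a noisy channel. Hu \emph{et al.} bounded the expected squared gradient norm of each device under the step size $\eta_0/\sqrt{t}$. Their proof follows a loss that changes every round, so it must track how the updates of all devices move the knowledge. In this paper, we give a short proof that follows a single loss, with the knowledge frozen at its initial value. One estimate then handles the moving knowledge, the signal misalignment, and the channel noise. As in the original proof, we need a smooth, bounded, nonnegative loss, a Lipschitz model with probability outputs, a step size at most the inverse smoothness constant, and a bounded update direction. We need the last bound only for the conditional mean. We recover the full result and reduce its non-vanishing term by a factor of $\sqrt{2}$. We also show that bounding only the error-free gradient suffices when the misalignment is at most $\sqrt{2}$, but not in general.
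\end{abstract}

\begin{IEEEkeywords}
Federated distillation, over-the-air computation, convergence analysis, biased gradient descent.
\end{IEEEkeywords}

\section{Introduction}
Federated learning allows wireless devices (WDs) to train together without releasing their data \cite{mcmahan}, but its uplink traffic grows with the model size. Federated distillation (FD) removes this dependence by exchanging only the average model output of each class \cite{jeong}. Since the parameter server (PS) needs just a weighted sum of these outputs, the multiple-access channel can compute it over the air \cite{ahn}. Fading and noise then distort the training targets, and a transceiver designer needs to know what this distortion costs.

The authors in \cite[Theorem~1]{hu} answered this question with a bound on the expected squared gradient norm of each WD. Their proof splits the change of the local loss into a model update and a knowledge update. The knowledge update is bounded by expanding the distillation loss and tracing the change back to the parameters of every WD. The first and second moments of the model update are then estimated in turn, and the rounds are summed as in \cite[Theorem~3.5]{wang}. The same steps were used for differentially private FD in \cite{hudp}, and we know of no other proof of the bound. A similar drift term appeared earlier in federated prototype learning \cite{tan}.

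Another line of work treats imperfect targets as a gradient bias. Descent with a general bias was analyzed in \cite{ajalloeian}. Closest to our argument, the authors in \cite{roux} observed that the distillation gradient is Lipschitz in the target and that the probability simplex has diameter $\sqrt2$. They used these facts to limit the influence of Byzantine clients. Comparisons with a fixed reference objective also appear in \cite{kovalchuk,abourayya}. The usual biased descent estimate does not directly give the bound in \cite{hu}, for two reasons. First, it controls the gradient of the reference loss, whereas \cite{hu} controls that of the current loss. Second, it charges the squared bias with a constant coefficient, whereas the coefficient of the squared misalignment in \cite{hu} vanishes with the step size.

We combine the observation in \cite{roux} with the weighted summation in \cite{wang}, and derive both where they are used. What we add is the use of the first-round loss as the potential, with its decrease expanded around the current gradient. Our contributions are the following.
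\begin{itemize}
\item We prove \cite[Theorem~1]{hu} from one gradient estimate, one descent inequality, and one sum. The hypotheses are those used in the original proof: a smooth, bounded, nonnegative loss, a Lipschitz model, a small enough step size, and a bounded update direction. No knowledge update is analyzed, and two coefficients improve.
\item We settle two ambiguities in the original statement. The bound holds whether rounds are counted from one or from zero. If only the error-free gradient is bounded, it holds for misalignment at most $\sqrt2$ and can fail otherwise. The main proof depends on neither result.
\end{itemize}

Section~II recalls the system model. Section~III states the theorem and compares the proofs, Section~IV treats the two ambiguities, and Section~V concludes. The entire proof of the theorem is in Appendix~A.

\section{System Model}
We use the model of \cite{hu}. Vector norms are Euclidean, and gradients are taken with respect to the real model parameter.

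\subsection{FD System}
There are $M$ single-antenna WDs, one $N$-antenna PS, and $K$ classes. WD $i$ holds $B_i$ labeled samples $(\mathbf{u}_{i,b},v_{i,b})$, of which $B_i^k$ belong to class $k$. Let $B^k=\sum_iB_i^k$. For $\bt\in\mathbb{R}^D$, the model output $G_{\bt}(\mathbf{u})\in\mathbb{R}^K$ is a probability vector. Given knowledge $\vs=\{\vs^k\}_{k=1}^K$ with $\vs^k\in\mathbb{C}^K$, the local loss is
\begin{equation}\label{loss}
\begin{aligned}
F_i(\bt;\vs)=\frac1{B_i}\sum_{b=1}^{B_i}\Big[&f(\bt;\mathbf{u}_{i,b},v_{i,b})\\
&+\gamma\|G_{\bt}(\mathbf{u}_{i,b})-\vs^{v_{i,b}}\|^2\Big],
\end{aligned}
\end{equation}
where $\gamma>0$, and $f$ and $G$ are differentiable in $\bt$. In round $t=1,\dots,T$, the local and global knowledge of class $k$ are
\begin{equation}
\vq_{i,t}^k=\frac1{B_i^k}\sum_{b:\,v_{i,b}=k}G_{\bt_{i,t}}(\mathbf{u}_{i,b}),\quad
\vq_t^k=\sum_{j=1}^M\frac{B_j^k}{B^k}\vq_{j,t}^k.
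\end{equation}
Each $\vq_t^k$ is thus a probability vector. The PS broadcasts an estimate $\hr_t$ of $\vq_t=\{\vq_t^k\}_{k=1}^K$, and WD $i$ computes
\begin{equation}\label{update}
\bt_{i,t+1}=\bt_{i,t}-\eta_t\vd_{i,t},\qquad \vd_{i,t}=\nabla F_i(\bt_{i,t};\hr_t).
\end{equation}
We call $\vd_{i,t}$ the update direction and $\vg_{i,t}=\nabla F_i(\bt_{i,t};\vq_t)$ the error-free gradient.

\subsection{Over-the-Air Knowledge Aggregation}
WD $j$ standardizes $\vq_{j,t}^k$ by the mean $\bar q_{j,t}^k$ and standard deviation $\hat q_{j,t}^k$ of its entries. It scales the result by $P_{j,t}^k$, where $|P_{j,t}^k|^2\le P_j$, and transmits over the channel $\mathbf{h}_{j,t}$. With a unit beamformer $\mathbf{w}_t$ and post-processing scalars $\lambda_t^k$ and $a_{j,t}^k$, the PS obtains
\begin{equation}\label{est}
\hr_t^k=\sum_{j=1}^M\Big[\alpha_{j,t}^k\big(\vq_{j,t}^k-\bar q_{j,t}^k\one\big)+a_{j,t}^k\bar q_{j,t}^k\one\Big]+\frac{\hat{\mathbf{n}}_t^k}{\lambda_t^k}.
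\end{equation}
Here $\alpha_{j,t}^k=\mathbf{w}_t^H\mathbf{h}_{j,t}P_{j,t}^k/(\lambda_t^k\hat q_{j,t}^k)$, and $\hat{\mathbf{n}}_t^k\sim\mathcal{CN}(\mathbf{0},\sigma_n^2\mathbf{I})$ is fresh channel noise. Let $\E_t$ denote expectation given everything that precedes this noise, including the channels and the transceiver design of round $t$. The misalignment and noise errors are
\begin{equation}\label{phi}
\begin{aligned}
\Phi_{1,i,t}&=\sum_{k=1}^K\frac{B_i^k}{B_i}\big\|\E_t\hr_t^k-\vq_t^k\big\|,\\
\Phi_{2,i,t}^2&=\sum_{k=1}^K\frac{B_i^k}{B_i}\E_t\big\|\hr_t^k-\E_t\hr_t^k\big\|^2.
\end{aligned}
\end{equation}
Substituting \eqref{est} into \eqref{phi} gives the expressions in \cite[Eq.~(18)]{hu}.

\section{Convergence Analysis}
\subsection{Convergence Bound}
Fix a WD $i$. The following assumptions concern this WD only and hold almost surely in each round.

\textit{\textbf{Assumption 1:}} The gradient of $F_i(\cdot\,;\vq_t)$ is $L_1$-Lipschitz.

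\textit{\textbf{Assumption 2:}} Each map $\bt\mapsto G_{\bt}(\mathbf{u}_{i,b})$ is $L_2$-Lipschitz.

\textit{\textbf{Assumption 3:}} The update direction satisfies $\|\E_t\vd_{i,t}\|\le S$.

Assumptions 1 and 2 are those of \cite{hu}. The third assumption there is written without the knowledge argument, and step~($e$) of \cite[Appendix~A]{hu} uses it in the form $\|\vd_{j,t}\|\le S$ for every WD $j$. That form implies Assumption~3 by Jensen's inequality.

\textit{\textbf{Theorem 1:}} Let Assumptions 1--3 hold, let $0\le F_i(\cdot\,;\vq_t)\le\fmax$, and let $0<\eta_t=\eta_0/\sqrt t\le1/L_1$ for all $t$.\footnote{Nonnegativity is implicit in \cite{hu}, whose proof discards the final loss value. Without it, subtracting a constant from $f$ would make the bound negative.} Draw a round $\tau$ independently, with $\Pr(\tau=t)$ proportional to $1/\eta_t$. Then
\begin{equation}\label{main}
\begin{aligned}
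\E\|\vg_{i,\tau}\|^2\le{}&\frac{3\fmax}{\eta_0\sqrt T}+8\gamma L_2S\\
&+\frac{6\gamma\eta_0L_2}{T^{3/2}}\sum_t\frac{1+L_1\eta_t}{\eta_t}\,\E\big[\|\vg_{i,t}\|\Phi_{1,i,t}\big]\\
&+\frac{6\eta_0\gamma^2L_2^2L_1}{T^{3/2}}\sum_t\E\big[\Phi_{1,i,t}^2+\Phi_{2,i,t}^2\big],
\end{aligned}
\end{equation}
where the sums run over the $T$ rounds. Moreover, $8$ can be replaced by $4\sqrt2$, and $1+L_1\eta_t$ by $1-L_1\eta_t$.
\begin{proof}
The proof is given in Appendix A.
\end{proof}

Inequality \eqref{main} is \cite[Eq.~(17)]{hu}, with expectations written on its random terms. The form without these expectations also follows under the original condition $\|\vd_{i,t}\|\le S$. Indeed, $\vd_{i,t}$ is conditionally Gaussian by \eqref{affine} below, so it can be bounded only if $\vd_{i,t}=\E_t\vd_{i,t}$. In that case \eqref{step} holds without $\E_t$, and the same summation gives \eqref{main} on almost every sample path, with only $\tau$ averaged. This also shows why Assumption~3 is stated for the mean: it allows Gaussian noise to affect the update.

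\subsection{Comparison With the Original Proof}
The potential in \cite{hu} is $F_i(\bt_{i,t};\vq_t)$, while ours is $F_i(\bt_{i,t};\vq_1)$. The algorithm and the gradient being bounded are the same. With our choice, the knowledge update, which is the longest calculation in \cite[Appendix~A]{hu}, does not arise. We never compare $\vq_{t+1}$ with $\vq_t$, and we use nothing about the other WDs except that they output probability vectors. The price is one inner product, controlled by the estimate that is already needed for the channel errors.

We also expand the descent inequality before taking any absolute values. The two cross terms estimated separately in \cite{hu} then merge, which gives the factor $1-L_1\eta_t$. Finally, the proof uses $\hr_t$ only through \eqref{phi}. Under the same assumptions, it therefore covers \cite[Theorem~1]{hudp}, where the noise term includes the privacy noise.

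\section{Other Readings of the Statement}
\subsection{Numbering of the Rounds}
The system model in \cite{hu} numbers the rounds from $1$ to $T$, as we do. Its theorem sums from $0$ to $T-1$, although $\eta_0/\sqrt t$ is undefined at $t=0$. One may read this as an initial round with step size $\eta_0$. The constants survive that reading as well.

\textit{\textbf{Proposition 1:}} Number the rounds $0,\dots,T-1$ and let $\eta_t=\eta_0/\sqrt{\max\{t,1\}}\le1/L_1$. Under the other hypotheses of Theorem~1, inequality \eqref{main} holds as displayed.
\begin{proof}
The proof is given in Appendix B.
\end{proof}

\subsection{The Bounded Gradient Assumption}
Taken apart from its use in the proof, the third assumption of \cite{hu} could be read as a bound on $\vg_{i,t}$ alone. The next proposition shows that the general theorem cannot be read this way.

\textit{\textbf{Proposition 2:}} In Theorem~1, replace Assumption~3 by $\|\vg_{i,t}\|\le S$ for all $t$, and keep the other hypotheses.
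\begin{itemize}
\item[(a)] If $\Phi_{1,i,t}\le\sqrt2$ almost surely for all $t$, then \eqref{main} holds as displayed.
\item[(b)] Without a restriction on $\Phi_{1,i,t}$, inequality \eqref{main} can fail, even if these hypotheses hold at every WD.
\end{itemize}
\begin{proof}
The proof is given in Appendix C.
\end{proof}
Part (a) includes the transceivers proposed in \cite{hu}, for which $\Phi_{1,i,t}=0$.

\section{Conclusions and Future Directions}
We gave a short proof of the convergence bound for over-the-air FD under the hypotheses used in its original proof. Freezing the knowledge in the potential removes the coupling among the WDs and lowers the non-vanishing term to $4\sqrt2\gamma L_2S$. We did not revisit the transceiver optimization in \cite{hu}. It would be useful to extend the argument to several stochastic local steps per round, and to find the smallest possible non-vanishing term.

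\appendices
\section{Proof of Theorem 1}
\begin{proof}
We drop the index $i$ from the iterates, gradients, and errors, and put $c=2\gamma L_2$ and $\ell_t=L_1\eta_t\le1$.

\emph{Changing the knowledge.} The Jacobian $\mathbf{J}_b$ of $\bt\mapsto G_{\bt}(\mathbf{u}_{i,b})$ has operator norm at most $L_2$ by Assumption~2. Differentiating \eqref{loss} gives
\begin{equation}\label{affine}
\nabla F_i(\bt;\vr)-\nabla F_i(\bt;\vs)=\frac{2\gamma}{B_i}\sum_b\mathbf{J}_b^\top\mathrm{Re}\big(\vs^{v_{i,b}}-\vr^{v_{i,b}}\big),
\end{equation}
and this vector has norm at most $c\sum_k(B_i^k/B_i)\|\vr^k-\vs^k\|$. Let $\vg_t^\circ=\nabla F_i(\bt_t;\vq_1)$ and $\vm_t=\E_t\vd_t$. The gradient is affine in the knowledge by \eqref{affine}, so $\vm_t=\nabla F_i(\bt_t;\E_t\hr_t)$. Applying the norm bound three times yields
\begin{equation}\label{three}
\begin{gathered}
\|\vg_t^\circ-\vg_t\|\le\sqrt2c,\qquad\|\vm_t-\vg_t\|\le c\,\Phi_{1,t},\\
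\E_t\|\vd_t-\vm_t\|^2\le c^2\Phi_{2,t}^2.
\end{gathered}
\end{equation}
The first bound uses that probability vectors are at most $\sqrt2$ apart. The third uses Jensen's inequality with weights $B_i^k/B_i$.

\emph{One round.} Let $H_t=F_i(\bt_t;\vq_1)\in[0,\fmax]$. A function $\varphi$ with $L_1$-Lipschitz gradient satisfies $\varphi(\mathbf{x}+\mathbf{y})\le\varphi(\mathbf{x})+\langle\nabla\varphi(\mathbf{x}),\mathbf{y}\rangle+\frac{L_1}2\|\mathbf{y}\|^2$ \cite[Lemma~1.2.3]{nesterov}. Hence, by \eqref{update},
\begin{align*}
\frac2{\eta_t}(H_t&-\E_tH_{t+1})\ge2\langle\vg_t^\circ,\vm_t\rangle-\ell_t\E_t\|\vd_t\|^2\\
={}&(2-\ell_t)\|\vg_t\|^2+2\langle\vg_t^\circ-\vg_t,\vm_t\rangle\\
&+2(1-\ell_t)\langle\vg_t,\vm_t-\vg_t\rangle\\
&-\ell_t\big(\|\vm_t-\vg_t\|^2+\E_t\|\vd_t-\vm_t\|^2\big).
\end{align*}
The equality follows from $\E_t\|\vd_t\|^2=\|\vm_t\|^2+\E_t\|\vd_t-\vm_t\|^2$ and $\vm_t=\vg_t+(\vm_t-\vg_t)$. Apply the Cauchy--Schwarz inequality, \eqref{three}, and $\|\vm_t\|\le S$, and divide by $\eta_t$:
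\begin{equation}\label{step}
\frac{2-\ell_t}{\eta_t}\|\vg_t\|^2\le\frac2{\eta_t^2}(H_t-\E_tH_{t+1})+\frac{2\sqrt2cS}{\eta_t}+\varepsilon_t,
\end{equation}
where
\[
\varepsilon_t=\frac{2c(1-\ell_t)}{\eta_t}\|\vg_t\|\Phi_{1,t}+c^2L_1\big(\Phi_{1,t}^2+\Phi_{2,t}^2\big)\ge0.
\]

\emph{All rounds.} We have $1/\eta_t^2=t/\eta_0^2$, and
\begin{gather*}
\sum_{t=1}^Tt(H_t-H_{t+1})=\sum_{t=1}^T(H_t-H_{T+1})\le T\fmax,\\
W:=\sum_{t=1}^T\frac1{\eta_t}\ge\frac1{\eta_0}\int_0^T\sqrt x\,dx=\frac{2T^{3/2}}{3\eta_0}.
\end{gather*}
Take expectations in \eqref{step}, use $2-\ell_t\ge1$, sum over $t$, and divide by $W$. This gives
\[
\E\|\vg_\tau\|^2\le\frac{3\fmax}{\eta_0\sqrt T}+2\sqrt2cS+\frac{3\eta_0}{2T^{3/2}}\sum_{t=1}^T\E\varepsilon_t.
\]
Since $c=2\gamma L_2$, this is \eqref{main} with both improved coefficients.
\end{proof}

\section{Proof of Proposition 1}
\begin{proof}
For $T=1$, the claim is Theorem~1 with the round renamed. Let $T\ge2$, freeze the knowledge at $\vq_0$, and put $W=\sum_{t=0}^{T-1}1/\eta_t$. Inequality \eqref{step} still holds, since the only condition on the step size that it uses is $\ell_t\le1$. Its potential terms sum to
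\[
\frac2{\eta_0^2}\E\Big[H_0+\sum_{t=2}^{T-1}H_t-(T-1)H_T\Big]\le\frac{2(T-1)\fmax}{\eta_0^2}.
\]
For $t\ge2$, we have $2-\ell_t\ge2-1/\sqrt2>5/4$. For $t=0,1$, apply the descent inequality to the nonnegative function $F_i(\cdot\,;\vq_t)$ with the step $-\vg_t/L_1$. This gives $\|\vg_t\|^2\le2L_1\fmax\le2\fmax/\eta_0$. Replacing $2-\ell_t\ge1$ by $5/4$ in these two rounds thus costs at most $\fmax/\eta_0^2$ in total, and
\[
\frac54W\,\E\|\vg_\tau\|^2\le\frac{2T\fmax}{\eta_0^2}+2\sqrt2cSW+\sum_t\E\varepsilon_t.
\]
Since $\eta_0W\ge T\ge4(\sqrt T-1)$, we have
\[
\frac54\eta_0W\ge\eta_0W+\sqrt T-1=\sum_{t=1}^T\sqrt t\ge\frac23T^{3/2}.
\]
Dividing by $5W/4$ proves \eqref{main}.
\end{proof}

\section{Proof of Proposition 2}
\begin{proof}
(a) If $S\le4c$, then $\|\vg_t\|^2\le S^2\le8\gamma L_2S$, and \eqref{main} is immediate. Otherwise, \eqref{three} gives $\|\vm_t\|\le S+\sqrt2c\le(1+\sqrt2/4)S\le\sqrt2S$. The improved form of Theorem~1, with $\sqrt2S$ in place of $S$, now gives \eqref{main}.

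(b) We construct a periodic loss on which the misalignment pushes the model uphill while the error-free gradient is zero.

\emph{The system.} Take $M=2$, $K=3$, $N=D=1$, $\gamma=9$, unit channels, and one sample per class at each WD. For now, let $\sigma_n=0$. Put $\vz(\theta)=\mathbf{e}_1\cos\theta+\mathbf{e}_2\sin\theta$, where $\mathbf{e}_1,\mathbf{e}_2\in\mathbb{R}^3$ are orthonormal and orthogonal to $\one$. The model outputs $(\one+\vz)/3$ on the samples of WD~1 and $(\one+\vz')/3$ on those of WD~2. These are positive probability vectors, and $L_2=1/3$. Define
\begin{align*}
p(x)&=200\max\{\sin x,0\},\\
\nu(x)&=2+9999\pi\max\{-\sin x,0\},\\
\psi(x)&=\int_0^x\big(\nu(y)+p(y)-1\big)\,dy.
\end{align*}
Since $\psi'\ge1$, the rule $f'(\psi(x))=1-p(x)$ defines a function $f$ up to a constant, and $f'$ is $200$-Lipschitz. This function is periodic because
\[
\int_0^{2\pi}(1-p)\psi'\,dx=2\pi-20000\pi+19998\pi=0.
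\]
Choose the constant so that $f\ge0$, and use $f$ as the training loss of every sample. If the class average of the real knowledge is $\vs$, the gradients of the two WDs are
\begin{equation}\label{exgrad}
f'-6\langle\vz',\vs\rangle\quad\text{and}\quad f'+6\langle\vz,\vs\rangle.
\end{equation}
Thus both WDs satisfy the hypotheses with $L_1=S=206$, $\eta_0=1/206$, and a finite $\fmax$.

\emph{The trajectory.} Put $x_t=2\eta_0\sqrt t$, $\theta_t=\psi(x_t)$, and
\[
\nu_t=f'(\theta_t)+(\theta_{t+1}-\theta_t)/\eta_t.
\]
In \eqref{est}, choose $\alpha_{2,t}^k=-\alpha_{1,t}^k=\nu_t/2$ and $a_{j,t}^k=1/2$. A small enough $\lambda_t^k$ meets the power constraints. If both WDs are at $\theta_t$, then
\[
\vq_t^k=\frac{\one}3+\frac{\vz+\vz'}6,\qquad\hr_t^k=\frac{\one}3+\frac{\nu_t(\vz'-\vz)}6.
\]
By \eqref{exgrad}, both update directions equal $f'(\theta_t)-\nu_t$, so both WDs move to $\theta_{t+1}$. Starting them at $\theta_1$, we obtain
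\[
\|\vg_{1,t}\|=p(x_t),\qquad\Phi_{1,1,t}=\tfrac16\sqrt{2\nu_t^2+2}.
\]

\emph{The two sides of \eqref{main} for WD 1.} The function $\psi'$ is bounded and Lipschitz, and $(x_{t+1}-x_t)/\eta_t\to1$. Hence $\nu_t-\nu(x_t)\to0$, and $\Phi_{1,1,t}$ is bounded. Since $\nu=2$ wherever $p>0$, we also have $\|\vg_{1,t}\|\Phi_{1,1,t}\le200$ for large $t$. As $T\to\infty$, the upper limit of the right side is therefore at most
\[
24\cdot206+18\cdot\tfrac23\cdot200=7344.
\]
The left side is $\sum_t\sqrt t\,p(x_t)^2/\sum_t\sqrt t$. Both summands have bounded derivatives for $t\ge1$, so each sum differs from its integral by $O(T)$. After the substitution $x=2\eta_0\sqrt t$, the ratio becomes
\[
\frac3{x_T^3}\int_0^{x_T}x^2p(x)^2\,dx+o(1).
\]
This tends to $10^4$ by integration by parts, since $p^2-10^4$ has a bounded antiderivative. Thus \eqref{main} fails for all large $T$. For such a $T$ and the same transceiver parameters, both sides are continuous in $\sigma_n$ by bounded convergence. The failure therefore persists for small $\sigma_n>0$.
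\end{proof}

\end{document}
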